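# On Ensembles of Generalized Decision Reducts: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $m$ subsets of attributes whose generalized decisions intersect to those of the whole decision system, with the largest subset as small as possible. Fix $m\ge2$ and a rational $\beta\in(0,1]$, and consider systems with $N$ objects in which the upper approximation of each decision class has at most $N^\beta$ elements. We show that the best polynomial-time approximation ratio is asymptotically $(1+m\beta)\ln N$, unless P = NP. In particular, the threshold for pairs of complementary reducts in arbitrary systems is $3\ln N$, three times the threshold for an unrestricted number of components. If an algorithm may return any fixed number $r\ge2$ of components and is compared with the best $m$, the threshold is $m(\beta+1/r)\ln N$.

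**Keywords:** Rough sets · Generalized decision functions · Ensembles of reducts · Hardness of approximation

## 1 Introduction

Several small subsets of attributes can together exclude every decision that the full set excludes, even if none does so alone. Ślęzak [1], continuing [2], formalized such ensembles and proved that finding the simplest one is NP-hard. He proposed to approach this task by repeatedly splitting attribute sets into pairs, and encoded the pairs by a Boolean formula with cubically many clauses. He also noted, without giving a factor, that inapproximability for pairs can be proved by the methods of [3]. Those methods transfer the logarithmic hardness of set cover to reducts and rules. An earlier NP-hardness result, for voting ensembles, is in [4].

We determine how well ensembles with a fixed number of components can be approximated, including the leading constant, assuming P ≠ NP. For arbitrary systems with $N$ objects and fixed $m\ge2$, the threshold is $(m+1)\ln N$. So a greedy use of the formula from [1] cannot be asymptotically improved by any polynomial-time method. When upper approximations of decision classes have at most $N^\beta$ objects, for a fixed rational $\beta\in(0,1]$, a different algorithm achieves the optimal factor $(1+m\beta)\ln N$ up to lower-order terms. The lower bounds hold already for consistent systems with binary conditional attributes.

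Sections 2–3 give definitions and the bounds that follow directly from set cover. Section 4 presents the algorithm. Sections 5–6 prove the lower bound, which is our main result. Section 7 derives the thresholds, and Sect. 8 concludes the paper.

## 2 Ensembles and Their Width

Let $\mathbb A=(U,A\cup D)$ be a decision system [5], given as a table with $N=|U|\ge3$ rows. We write $B(u)$ for the vector of values of $u$ on $B$, and $[u]_B$ for the set of objects with the same vector. The generalized decision is $\partial_B(u)=\{D(u'):u'\in[u]_B\}$. The system is *consistent* if all sets $\partial_A(u)$ are singletons.

**Definition 1.** Subsets $B_1,\dots,B_m\subseteq A$ form an *$m$-ensemble* if
$$\forall_{u\in U}\quad\bigcap_{i=1}^m\partial_{B_i}(u)=\partial_A(u).$$
Its *width* is $\max_i|B_i|$. We denote the least width of an $m$-ensemble by $\mathrm{opt}_m$, and put $\mathrm{opt}_\infty=\min_m\mathrm{opt}_m$.

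Definition 9 of [1] also requires that no attribute can be deleted from a component. Deleting attributes while possible takes polynomial time and does not increase the width, so our results apply to that definition too. Width is the first criterion in the simplicity order of [1, Definition 10].

Let $\rho=\mathrm{opt}_1$ be the least size of a ∂-decision reduct. For a decision value $c$ occurring in $\mathbb A$, let $U_c=\{u:D(u)=c\}$. Put
$$s=\max_c|\{u\in U:c\in\partial_A(u)\}|.$$
This is the size of the largest upper approximation of a decision class. Always $|U_c|\le s$, and in a consistent system $s=\max_c|U_c|$.

**Definition 2.** A *requirement* is a pair $(u,c)$ with $c\notin\partial_A(u)$. A subset $B$ *meets* it if $B$ discerns $u$ from every object of $U_c$. A *conflict* is an ordered pair $(u,u')$ such that $(u,D(u'))$ is a requirement.

**Proposition 1.**

(a) *Subsets form an ensemble if and only if each requirement is met by one of them.*

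(b) *We have $\rho\le m\cdot\mathrm{opt}_m$.*

(c) *If $\partial_R=\partial_A$, then $R$ discerns every conflict, and $|[u]_R|\le s$ for all $u$.*

*Proof.* A subset $B$ meets $(u,c)$ exactly when $c\notin\partial_B(u)$, which gives (a). The union of an ensemble meets all requirements, which gives (b). The first claim of (c) follows from (a). Finally, each $u'\in[u]_R$ satisfies $D(u)\in\partial_R(u')=\partial_A(u')$. ∎

If there are no requirements, empty components suffice. We therefore assume $\rho\ge1$.

## 3 Greedy Covers and Boolean Representation

The greedy algorithm approximates set cover on $n$ elements within $1+\ln n$ [6]. The matching lower bound is due to Dinur and Steurer [7, Corollary 1.5], who completed the work of Feige [8] and Moshkovitz [9]. We use it in the gap form given by their reduction.

**Theorem 1.** [7–9] *For every $\eta>0$, a polynomial-time reduction maps a 3CNF formula $\varphi$ to a set $\Omega$ of size $n\ge|\varphi|$, a family $\mathcal S$ with union $\Omega$, and an integer $\kappa$, with the following properties. If $\varphi$ is satisfiable, at most $\kappa$ members of $\mathcal S$ suffice to cover $\Omega$. Otherwise every cover has more than $(1-\eta)\kappa\ln n$ members.*

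The next two propositions are routine and serve for comparison. The first adapts the arguments for decision rules in [3] and the reduction in [1, Theorem 4].

**Proposition 2.** *An ensemble of width at most $(1+\ln s)\,\mathrm{opt}_\infty$ can be found in polynomial time. For fixed rational $\beta\in(0,1]$ and $\varepsilon>0$, approximating $\mathrm{opt}_\infty$ within $(1-\varepsilon)\beta\ln N$ is NP-hard on systems with $s\le N^\beta$.*

*Proof.* Meeting one requirement $(u,c)$ is a set cover problem on $U_c$, with optimum at most $\mathrm{opt}_\infty$. Use one greedy cover for each requirement.

For hardness, let the members of $\mathcal S$ be binary attributes on $\Omega$, and add an object on which they all vanish. Take $\lceil n^{1/\beta-1}\rceil$ copies of this table. Each copy has two decision values of its own, one for $\Omega$ and one for the added object. Add binary attributes that encode the number of the copy.

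A cover, together with one singleton component for each of these last attributes, is an ensemble. Conversely, every ensemble has a component containing a cover. Since $s=n\le N^\beta$ and $N=O(n^{1/\beta})$, Theorem 1 gives the claim. ∎

The formula of [1, Proposition 8] extends from pairs to $m$ components. With $y_{a,i}$ meaning $a\in B_i$, it reads
$$\bigwedge_{u,u_1,\dots,u_m:\ D(u_1)=\dots=D(u_m)\notin\partial_A(u)}\ \ \bigvee_{i=1}^m\ \bigvee_{a:\,a(u)\ne a(u_i)}y_{a,i}.$$

**Proposition 3.** *For fixed $m$, an $m$-ensemble of width at most $(1+2\ln N+(m-1)\ln s)\,\mathrm{opt}_m$ can be found in polynomial time.*

*Proof.* There are at most $N^2s^{m-1}$ clauses. Let a tuple $(a_1,\dots,a_m)\in A^m$ cover the clauses containing some $y_{a_i,i}$. An optimal ensemble gives a cover by $\mathrm{opt}_m$ tuples, and a cover by $k$ tuples gives an ensemble of width at most $k$. Apply the greedy algorithm. ∎

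## 4 Sequential Construction of Components

To improve Proposition 3 for small decision classes, we build the components one after another. Each passes on a short description of the requirements that remain.

**Definition 3.** A *state* is a pair $(X,P)$, where $X\subseteq U$ and $P$ is a set of requirements. Its *size* is $|X|+|P|$. It *represents* a requirement $(u,c)$ if $(u,c)\in P$ or $\{u\}\cup U_c\subseteq X$.

The next proof counts conflicts inside small indiscernibility classes and uses an entropy-like measure on large ones. The latter idea comes from the information content heuristic of Berman, DasGupta and Kao [10], which attains ratio $1+\ln N$ for the problem of discerning all objects by one set of tests.

**Lemma 1.** *Given a state of size $M\ge1$ and a number $\tau\in[1,N]$, one can find in polynomial time a subset $B$ with*
$$|B|\le\rho\left(\ln s+\ln\tau+O(\sqrt{\ln N})\right)$$
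*and a state of size less than $M/\tau$. The new state represents every requirement that the given state represents and $B$ does not meet.*

*Proof.* Let $(X,P)$ be the given state. Put $\theta=2+\sqrt{\ln N}$ and $K=e^\theta$. For $B\subseteq A$, the *cells* of $B$ are the sets $X\cap[u]_B$ with $u\in X$. A cell is *large* if it has more than $Ks$ objects, and *small* otherwise.

A conflict $(u,u')$ is *live* if $B(u)=B(u')$ and either $(u,D(u'))\in P$ or both objects lie in one small cell. Let $F(B)$ be the number of live conflicts, and put
$$H(B)=\sum_{C\text{ large}}|C|\ln\frac{|C|}{s},\qquad \Phi(B)=F(B)+Ks\,H(B).$$
Thus an object in a large cell $C$ contributes $\ln(|C|/s)>\theta$ to $H$, and other objects contribute zero. These contributions cannot increase when $B$ grows.

Fix $R$ with $|R|=\rho$ and $\partial_R=\partial_A$. For an attribute $a$, let $F_a$ be the number of live conflicts that it discerns, and let $H_a=H(B)-H(B\cup\{a\})$. We claim that
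$$\sum_{a\in R}F_a\ge F(B),\qquad\sum_{a\in R}H_a\ge(1-1/\theta)H(B).\tag{1}$$

The first inequality follows from Proposition 1(c). For the second, fix a large cell $C$ and put $\lambda=\ln(|C|/s)$. For $u\in C$, define
$$I_a(u)=\ln\frac{|C|}{|C\cap[u]_{\{a\}}|},\qquad I(u)=\sum_{a\in R}I_a(u).$$
Adding $a$ lowers the contribution of $u$ by $I_a(u)$ if its new cell is large, and by $\lambda$ otherwise. The sum of these decreases over $a\in R$ is at least $\min(\lambda,I(u))$.

The number $e^{-I(u)}$ is the probability of the vector $R(u)$ when its coordinates are drawn independently according to their frequencies in $C$. At most $s$ objects share a vector, so $\sum_{u\in C}e^{-I(u)}\le s$. Since $\max(0,z)\le e^z$,
$$\sum_{u\in C}\min(\lambda,I(u))\ge\sum_{u\in C}\left(\lambda-e^{\lambda-I(u)}\right)\ge|C|(\lambda-1)\ge(1-1/\theta)|C|\lambda.$$
Summing over large cells proves (1).

When $a$ is added, a conflict $(u,u')$ can become live only if $u$ moves from a large cell to a small one. At most $H_a/\theta$ objects move, and each is the first member of at most $Ks$ new live conflicts. Hence
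$$\Phi(B)-\Phi(B\cup\{a\})\ge F_a+(1-1/\theta)Ks\,H_a.$$
By (1), some attribute lowers $\Phi$ by at least $(1-1/\theta)^2\Phi(B)/\rho$.

Start with $B=\emptyset$, and keep adding an attribute that minimizes $\Phi$ until $\Phi(B)<M/\tau$. Since $\Phi(\emptyset)\le MKs\ln N$, the number of steps is at most
$$1+\rho(1-1/\theta)^{-2}\ln(\tau Ks\ln N)=\rho\left(\ln s+\ln\tau+O(\sqrt{\ln N})\right).$$
Nonzero values of $\Phi$ are at least 1, so evaluating it to inverse polynomial accuracy affects only the error term.

Let $X'$ be the union of all decision classes that intersect a large cell. Let $P'$ consist of the pairs $(u,D(u'))$ for live conflicts $(u,u')$. Then
$$|X'|+|P'|\le sH(B)+F(B)\le\Phi(B)<M/\tau.$$
Suppose that $(X,P)$ represents $(u,c)$ and $B$ does not meet it. Choose $u'\in U_c\cap[u]_B$. If $(u,u')$ is live, then $(u,c)\in P'$. Otherwise $(u,c)\notin P$, so $u$ and $u'$ belong to $X$ and share a large cell. In that case $\{u\}\cup U_c\subseteq X'$. ∎

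**Theorem 2.** *Given any decision system and an integer $r\ge2$, one can find, in time polynomial in the size of the table and in $r$, an $r$-ensemble whose width is at most*
$$m\left(\ln s+\frac{\ln N}{r}+O(\sqrt{\ln N})\right)\mathrm{opt}_m$$
*for every $m\ge2$. The implied constant is absolute.*

*Proof.* The state $(U,\emptyset)$ has size $N$ and represents every requirement. Apply Lemma 1 repeatedly with $\tau=N^{1/r}$. After at most $r$ applications the state has size less than 1, so it represents nothing. Every requirement has then been met. Add empty components if necessary, and use Proposition 1(b). ∎

## 5 Projection Games

To match Theorem 2, we must prevent the components from dividing a large cover among themselves. We do so by combining set cover with a second gap problem.

A *projection game* consists of a biregular bipartite graph $(V,W,E)$, finite sets $\Sigma,\Lambda$, and surjections $\pi_{vw}:\Sigma\to\Lambda$ for $(v,w)\in E$. Labelings $f:V\to\Sigma$ and $g:W\to\Lambda$ satisfy an edge $(v,w)$ if $\pi_{vw}(f(v))=g(w)$. The *value* of the game is the largest fraction of edges satisfied simultaneously.

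The following is the PCP theorem [11] combined with parallel repetition [12], applied to the regular clause–variable game of [8]. The size condition is obtained by taking disjoint copies.

**Theorem 3.** [8,11,12] *For every $\delta>0$ there are sets $\Sigma,\Lambda$ and a polynomial-time reduction from 3CNF formulas $\varphi$ to projection games with $|V|,|W|\ge|\varphi|$. The value is 1 if $\varphi$ is satisfiable, and at most $\delta$ otherwise.*

Fix $m,r\ge2$ and $\eta\in(0,1/2)$. Write $[m]=\{1,\dots,m\}$, and put
$$p_0=\frac1{m(r+1)},\qquad p_1=\frac r{m(r+1)},\qquad Q=\frac1{p_0}+\frac r{p_1},$$
$$t=\lceil8(r+1)\ln(1/\eta)\rceil,\qquad\delta=\frac{\eta^2}{8Q(r+1)}.$$
Note that $m(p_0+p_1)=1$. Put $b_0=0$ and $b_1=\dots=b_r=1$. Later, the indices $1,\dots,r$ will stand for components and the index $0$ for their union.

**Definition 4.** A *test* is a triple $T=(j,w,\chi)$ with $j\in[t]$, $w\in W$ and $\chi:\Lambda\to\{0,1\}\times[m]$. A tuple $x\in V^t$ *occurs* in $T$ if $(x_j,w)\in E$. For such $x$ and $b\in\{0,1\}$, put
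$$T_b(x)=\{(\sigma,i)\in\Sigma^t\times[m]:\ \chi(\pi_{x_jw}(\sigma_j))=(b,i)\}.$$

Hiding one question among several is a familiar device for two-prover games [13,14]. Colorings of labels are used in a related way in set cover reductions [8,15]. Here we need one test on which $r+1$ weight functions are all small, although each may be concentrated on a different part of the game.

**Lemma 2.** *Suppose that the game has value at most $\delta$. Let $\mu_0,\dots,\mu_r:V^t\times\Sigma^t\times[m]\to[0,\infty)$ satisfy*
$$\sum_{x,\sigma,i}\mu_l(x,\sigma,i)\le\frac{(1-2\eta)|V|^t}{p_{b_l}}\qquad(l=0,\dots,r).$$
*Then there are a test $T$ and tuples $x^0,\dots,x^r$ occurring in it such that*
$$\sum_{(\sigma,i)\in T_{b_l}(x^l)}\mu_l(x^l,\sigma,i)<1\qquad(l=0,\dots,r).\tag{2}$$

*Proof.* We choose the three entries of the test in turn.

*The coordinate $j$.* Call a tuple $x$ *$l$-light* if $\sum_{\sigma,i}\mu_l(x,\sigma,i)\le(1-\eta)/p_{b_l}$. By Markov's inequality, the $l$-light tuples have density at least $1-\frac{1-2\eta}{1-\eta}\ge\eta$.

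Let $d_{lj}$ be the density in $V$ of their projection to coordinate $j$. A set is contained in the product of its projections, so $\prod_jd_{lj}\ge\eta$. It follows that $\sum_j(1-d_{lj})\le\ln(1/\eta)$. By the choice of $t$, some $j$ satisfies $\sum_l(1-d_{lj})\le1/8$.

Fix this $j$. The intersection $V'$ of the $r+1$ projections has density at least $7/8$. For every $v\in V'$ and every $l$, choose an $l$-light tuple $x^l(v)$ whose $j$-th entry is $v$.

*The vertex $w$.* For an edge $(v,w)$ with $v\in V'$, put
$$\nu_l^{vw}(\lambda,i)=\sum_{\sigma:\ \pi_{vw}(\sigma_j)=\lambda}\mu_l(x^l(v),\sigma,i).$$
For $v\notin V'$, put $\nu_l^{vw}=0$. With the expectation taken over a uniform neighbor $v$ of $w$, define
$$h(w)=\max_{\lambda\in\Lambda}\ \mathbb E_v\sum_{l,i}\nu_l^{vw}(\lambda,i).$$
Label each $w$ by a maximizing $\lambda$. Label each $v\in V'$ at random, so that every $\xi\in\Sigma$ has probability at least
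$$\frac1Q\sum_{l,i}\ \sum_{\sigma:\ \sigma_j=\xi}\mu_l(x^l(v),\sigma,i).$$
This is possible because, by lightness, these numbers sum to at most 1. Label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_wh(w)/Q$, so $\mathbb E_wh(w)\le Q\delta$.

At most half of the vertices $w$ therefore have $h(w)>2Q\delta$. By biregularity, at most a quarter have more than half of their neighbors outside $V'$. Fix a vertex $w$ of neither kind, and let $\nu_l$ be the average of $\nu_l^{vw}$ over its neighbors in $V'$. Then
$$\sum_i\nu_l(\lambda,i)\le4Q\delta\quad\text{for all }\lambda,\qquad\sum_{\lambda,i}\nu_l(\lambda,i)\le\frac{1-\eta}{p_{b_l}}.\tag{3}$$

*The coloring $\chi$.* Choose the values $\chi(\lambda)$ independently, taking each $(b,i)$ with probability $p_b$. Let
$$Z_l=\sum_{(\lambda,i):\ \chi(\lambda)=(b_l,i)}\nu_l(\lambda,i).$$
By (3), $\mathbb EZ_l\le1-\eta$, and $Z_l$ is a sum of independent variables in $[0,4Q\delta]$, one for each $\lambda$. Its variance is thus at most $4Q\delta$. Chebyshev's inequality gives
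$$\Pr[Z_l\ge1]\le\frac{4Q\delta}{\eta^2}=\frac1{2(r+1)}.$$
Hence some $\chi$ makes all $Z_l$ smaller than 1.

Take $T=(j,w,\chi)$. Each $Z_l$ is the average, over the neighbors $v\in V'$ of $w$, of the left side of (2) at $x^l(v)$. For each $l$, one of these tuples therefore satisfies (2). ∎

## 6 Hard Decision Systems

**Theorem 4.** *Fix integers $m,r\ge2$, a rational $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. Given an integer $k$ and a consistent decision system with binary conditional attributes and $s\le N^\beta$, it is NP-hard to distinguish between*
$$\mathrm{opt}_m\le k\qquad\text{and}\qquad\mathrm{opt}_r>(1-\varepsilon)\,m\left(\beta+\frac1r\right)k\ln N.$$
*For $\beta=1$, this holds even with a single binary decision attribute.*

*Proof.* Choose $\eta\in(0,1/2)$ such that $(1-2\eta)(1-\eta)/(1+\eta)^2\ge1-\varepsilon$, and take the constants of Sect. 5. Let $\varphi$ be a 3CNF formula. By padding, we may assume that it is longer than any fixed constant.

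Apply Theorem 3 to $\varphi$. Then pad $\varphi$ further, to length at least $(|V||W|)^\Gamma$ for a constant $\Gamma$ chosen below, and apply Theorem 1. We obtain a game and a set cover instance $(\Omega,\mathcal S,\kappa)$ with $n\ge(|V||W|)^\Gamma$. Both have size polynomial in $|\varphi|$.

*Attributes and rows.* The *main attributes* are the quadruples
$$(x,\sigma,i,S)\in V^t\times\Sigma^t\times[m]\times\mathcal S.$$
Each test $T$ has two *sides*, $b=0$ and $b=1$. Side $b$ has a row $(T,b,x,e)$ for each $x$ occurring in $T$ and each $e\in\Omega$. On this row, the attribute $(x',\sigma,i,S)$ equals 1 if
$$x'=x,\qquad(\sigma,i)\in T_b(x),\qquad e\in S,$$
and equals 0 otherwise. Since $T_0(x)\cap T_1(x)=\emptyset$, no main attribute takes the value 1 on both sides of one test.

There are $J=t|W|(2m)^{|\Lambda|}$ tests. By biregularity, all sides have the same number $M$ of rows, and $n\le M\le|V|^tn$.

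*Objects.* Put
$$\alpha=\frac{r+1}{1+r\beta},\qquad z=\lceil M^{\alpha\beta}\rceil,\qquad q=\lceil M^{1-\alpha\beta}\rceil.$$
Here $\alpha\beta\le1$. Divide each side into $q$ groups of $z$ rows, repeating rows to fill the groups if necessary.

For every test, every group of its side 0, and every sequence of $r$ groups of its side 1 (repetitions allowed), create a *block* of $(r+1)z$ new objects that copy the rows of these groups. Let $U$ be the disjoint union of the blocks.

Add $\lceil\log_2(Jq^{r+1})\rceil$ binary *identifier attributes* that encode the block. The decision of an object is the pair consisting of its block and its side. For $\beta=1$, use the side alone. Finally, put
$$k=|V|^t\kappa+\lceil\log_2(Jq^{r+1})\rceil.$$
The construction takes polynomial time.

*Consistency.* Identifiers discern objects of different blocks. Within a block of $T=(j,w,\chi)$, take any $\lambda$ and let $\chi(\lambda)=(b,i)$. The maps $\pi_{vw}$ are surjective, so $T_b(x)\ne\emptyset$ for every $x$ occurring in $T$. As $\mathcal S$ covers $\Omega$, each object of side $b$ has the value 1 on some main attribute. That attribute vanishes on the other side of the block. Hence objects with different decisions are discerned.

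*Sizes.* We have $N=(r+1)Jq^{r+1}z$ and $(r+1)(1-\alpha\beta)+\alpha\beta=\alpha$. Thus
$$JM^\alpha\le N\le2^{r+2}(r+1)JM^\alpha.$$
For $\beta<1$, we get $s=rz\le2rM^{\alpha\beta}\le N^\beta$, because $J^\beta\ge2r$ for long formulas. For $\beta=1$, the condition $s\le N$ is automatic.

Moreover, $\ln N\le\alpha\ln n+O(\ln(|V||W|))$, with a constant independent of $\Gamma$. Choose $\Gamma$ so that the first inequality below holds:
$$\ln N\le(1+\eta)\alpha\ln n,\qquad k\le(1+\eta)|V|^t\kappa.\tag{4}$$
The second holds for long formulas, since there are $O(\log|\varphi|)$ identifiers and $|V|\ge|\varphi|$.

*Satisfiable formulas.* Let $f,g$ satisfy all edges, and let $\mathcal S_0$ be a cover of size at most $\kappa$. For $i\in[m]$, let $B_i$ consist of all identifiers and the attributes
$$\big(x,(f(x_1),\dots,f(x_t)),i,S\big),\qquad x\in V^t,\ S\in\mathcal S_0.$$
Then $|B_i|\le k$.

Consider a block of $T=(j,w,\chi)$, and write $\chi(g(w))=(b,i)$. For every $x$ occurring in $T$, the pair $((f(x_1),\dots,f(x_t)),i)$ belongs to $T_b(x)$. So each object of side $b$ has the value 1 on some main attribute of $B_i$, while all these attributes vanish on side $1-b$. The identifiers exclude other blocks. Thus $\partial_{B_i}(u)$ is a singleton for every $u$ in this block, and $\mathrm{opt}_m\le k$.

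*Unsatisfiable formulas.* Put $L=(1-\eta)\kappa\ln n$. Let $C_1,\dots,C_r\subseteq A$ each have size at most $(1-2\eta)|V|^tL/p_1$. We show that they do not form an ensemble.

Since $p_1=rp_0$, their union $C_0$ has size at most $(1-2\eta)|V|^tL/p_0$. Lemma 2 therefore applies to
$$\mu_l(x,\sigma,i)=\frac1L\,\big|\{S:(x,\sigma,i,S)\in C_l\}\big|.$$
Let $T$ and $x^0,\dots,x^r$ be as in that lemma. By (2), fewer than $L$ sets $S$ appear in attributes $(x^l,\sigma,i,S)\in C_l$ with $(\sigma,i)\in T_{b_l}(x^l)$. These sets miss some $e_l\in\Omega$. Hence every main attribute of $C_l$ vanishes on the row $(T,b_l,x^l,e_l)$.

Some block contains copies $u_0,u_1,\dots,u_r$ of these $r+1$ rows. They agree on all identifiers. As $C_l\subseteq C_0$, we obtain $C_l(u_0)=C_l(u_l)$ for $l=1,\dots,r$. The objects $u_1,\dots,u_r$ have a common decision, different from that of $u_0$. It belongs to $\bigcap_{l=1}^r\partial_{C_l}(u_0)$ but, by consistency, not to $\partial_A(u_0)$.

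Consequently, by (4) and the identity $(r+1)/\alpha=1+r\beta$,
$$\mathrm{opt}_r>(1-2\eta)(1-\eta)\frac{m(r+1)}r|V|^t\kappa\ln n\ \ge\ (1-\varepsilon)\frac{m(1+r\beta)}r\,k\ln N.\qquad∎$$

## 7 Approximation Thresholds

**Theorem 5.** *Fix integers $m,r\ge2$ and a rational $\beta\in(0,1]$. For decision systems with $s\le N^\beta$, an $r$-ensemble of width at most*
$$(1+o(1))\,m\left(\beta+\frac1r\right)\ln N\cdot\mathrm{opt}_m$$
*can be found in polynomial time. Unless P = NP, the factor $1+o(1)$ cannot be replaced by any constant smaller than 1. In particular, for $r=m$ the approximation threshold is $(1+m\beta)\ln N$.*

*Proof.* The algorithm is that of Theorem 2. An algorithm with a smaller constant would distinguish the two cases of Theorem 4. ∎

Together with Proposition 2, this gives the following thresholds, assuming P ≠ NP.

| Components returned | Compared with | Systems with $s\le N^\beta$ | All systems |
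|---|---|---|---|
| 2 | $\mathrm{opt}_2$ | $(1+2\beta)\ln N$ | $3\ln N$ |
| fixed $m\ge2$ | $\mathrm{opt}_m$ | $(1+m\beta)\ln N$ | $(m+1)\ln N$ |
| fixed $r\ge2$ | $\mathrm{opt}_m$ | $m(\beta+1/r)\ln N$ | $m(1+1/r)\ln N$ |
| unrestricted | $\mathrm{opt}_\infty$ | $\beta\ln N$ | $\ln N$ |

Under the same assumption, there are three consequences for the approach of [1, Sect. 8].

First, Proposition 3 is asymptotically optimal on arbitrary systems. The factor 3 that comes from the cubic number of clauses for pairs cannot be reduced by another representation or heuristic.

Second, pairs were proposed as a more manageable substitute for the unrestricted problem, yet their approximation threshold is three times larger. A bounded number of further splits does not close this gap. The leaves of a ∂-decomposition tree of bounded depth form an ensemble with boundedly many components, so no polynomial-time construction of such trees can guarantee width $2\ln N\cdot\mathrm{opt}_2$. With an unrestricted number of components, Proposition 2 guarantees $(1+\ln N)\,\mathrm{opt}_2$.

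Third, if the permitted number of components is part of the input, no ratio $O(\ln N)$ is achievable. Theorem 5 excludes each particular constant once $m$ is large enough.

## 8 Conclusions and Future Directions

We found the approximation threshold for the width of ensembles with any fixed number $m\ge2$ of components, together with its dependence on the sizes of decision classes. The lower bound combines set cover with a game that stops components from sharing their work. The matching algorithm treats the components sequentially and applies to inconsistent systems as well.

Our reduction is polynomial only for fixed $m$ and $r$, whereas Theorem 2 has no such restriction. It remains open how long the threshold keeps growing when $m$ increases with $N$. It would also be useful to know how many components an efficient algorithm must return before its guarantee relative to $\mathrm{opt}_m$ falls from about $m\ln N$ to about $\ln N$. Unless P = NP, no constant number suffices, while $N^2$ components always do.
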